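# How Much Can Repeated Knockoff Draws Help? Sharp Conditions for Controlled Training Data Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The knockoff detector KTD of Hu et al. (2025) identifies training data by comparing each text with $m$ paraphrases. Its main claim is that the false discovery rate (FDR) is controlled, and that power tends to 1 and FDR to 0 as $m\to\infty$. We show that the claim fails as stated, and replace it by a necessary and sufficient condition. We give a detector that controls the FDR for every $m$, and prove that one quantity determines the best error of any valid detector, up to a logarithmic factor, in finite samples and for arbitrary score distributions. For Gaussian scores and $n$ texts we compute sharp thresholds. No valid use of $n^{o(1)}$ draws improves on the threshold of a single draw. Polynomially many draws do improve on it, but even unlimited draws miss the oracle threshold when the training fraction is $n^{-\beta}$ with $\beta>1/(\sqrt2\log(1+\sqrt2))\approx0.802$. Paraphrasing the knockoffs themselves removes this barrier with $1+o(1)$ draws per text.

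## 1 Introduction

An auditor who claims that a language model was trained on certain texts needs most of those claims to be correct. Hu et al. (2025) proposed KTD for this task. It scores a text, subtracts the mean score of $m$ paraphrases, and passes the differences to the knockoff filter. Their Proposition 2 asserts FDR control. Their Theorems 1 and 2 assert that power tends to 1 and FDR to 0 as $m\to\infty$, provided the statistic has positive mean on training texts.

Two difficulties arise even with perfect knockoffs. Averaging over draws preserves the zero mean of a null statistic but destroys its symmetry. It also leaves the noise in the original text's score untouched. Proposition 1 turns these observations into counterexamples. We therefore ask exactly when the intended conclusion can be reached, by any method, from the data that KTD collects.

Our contributions are the following.

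1. We introduce the Centered Knockoff Detector (CKD), which needs only mean-zero null statistics and controls the FDR for every $m$ (Proposition 2).
2. We give a distribution-free necessary and sufficient condition for full power with a vanishing FDR guarantee, with finite-sample bounds that match up to a logarithm (Theorem 1).
3. We compute sharp Gaussian thresholds as a function of the number of draws, and attain them adaptively (Theorem 2). With polynomially many draws, CKD succeeds at signal strengths where standard derandomized knockoffs fail (Proposition 3).
4. We reach the oracle threshold with about one draw per text by changing how the draws are generated (Theorem 3).

## 2 Related Work

### 2.1 Training Data Detection

Liu et al. (2025) observed empirically that KTD can exceed its nominal FDR. They, and later Niu et al. (2026), obtain error guarantees from conformal p-values. That approach requires a calibration set of known non-members. Like KTD, we work without one.

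### 2.2 Knockoffs

The knockoff filter is due to Barber & Candès (2015) and Candès et al. (2018). Multi-knockoffs (Gimenez & Zou, 2019; Emery & Keich, 2019) require the original and all its copies to be jointly exchangeable. Repeated calls to a knockoff sampler give only pairwise exchangeability. Nguyen et al. (2020) and Ren & Barber (2024) aggregate such draws, and theirs are the closest methods to ours.

For a single test, Barber & Ramdas (2026) show that Monte Carlo p-values can be invalid under pairwise exchangeability, and are valid up to a factor 2 under a stronger condition. Ke et al. (2020) derive phase diagrams for knockoffs in regression. We know of no earlier lower bound covering every way of combining pairwise exchangeable draws.

Several of our tools are borrowed.

- Our FDR proof combines a leave-one-out argument (Barber et al., 2020) with the e-value view of FDR (Wang & Ramdas, 2022; Ren & Barber, 2024).
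- Obtaining lower bounds by dualizing an optimal linear statistic goes back to Donoho & Liu (1991). Polyanskiy & Wu (2019) combine it with complex analysis.
- Kim (2014) uses Hermite functions for Gaussian mixtures.
- Theorem 3 draws on resampling from a copy (Besag & Clifford, 1989) and on abandoning unpromising tests early (Besag & Clifford, 1991).

## 3 Background

**Notation.** Write $x^\pm=\max(\pm x,0)$ and $L=\log n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The mass of a measure $\nu$ is $\|\nu\|$. A sequence is *polynomially small* if it is $O(n^{-\xi})$ for some $\xi>0$.

**Problem definition.** Among $n$ texts, an unknown set $\mathcal D$ of *members* was used in training. We condition on the trained model. For text $j$ we observe the *row* $(Z_j,\tilde Z_j^{(1)},\dots,\tilde Z_j^{(m)})$, consisting of its score and the scores of its $m$ knockoffs. A detector, possibly randomized, outputs $\hat{\mathcal S}\subset[n]$, and

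$$\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal S}\setminus\mathcal D|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D|}{|\mathcal D|\vee1}.$$

**KTD.** Let $W_j^{\rm KTD}=Z_j-\frac1m\sum_i\tilde Z_j^{(i)}$. At level $q$, KTD selects $\{j:W_j^{\rm KTD}\ge t\}$ at the knockoff+ threshold. This is the smallest nonzero $t$ among the $|W_j^{\rm KTD}|$ with $1+\#\{j:W_j^{\rm KTD}\le-t\}\le q\,\#\{j:W_j^{\rm KTD}\ge t\}$.

**Gaussian model.** Our benchmark has unknown text-specific baselines $b_j$ and independent standard normal noise:

$$Z_j=b_j+\mu\mathbf 1\{j\in\mathcal D\}+\varepsilon_{j0},\qquad \tilde Z_j^{(i)}=b_j+\varepsilon_{ji}.\tag{1}$$

## 4 Methodology

### 4.1 CKD: A Detector for Mean-Zero Statistics

**Motivation.** The following examples contradict Proposition 2 and Theorems 1 and 2 of Hu et al. (2025).

**Proposition 1.** *Fix $q\in(0,1)$.*

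*(a) There are models with no members and i.i.d. scores in which the FDR of KTD tends to 1 as $n\to\infty$, uniformly in $m\ge2$.*

*(b) In model (1) with $\mu>0$, the power of KTD is at most $\Phi(\mu)$ for every $m$.*

#### 4.1.1 Knockoff Generation

We keep the draws of KTD and its two structural hypotheses: each draw is a valid knockoff, and non-members are independent. We state both for rows.

**Assumption 1.** *The non-member rows are mutually independent. For every non-member $j$ and every $i$, the pair $(Z_j,\tilde Z_j^{(i)})$ is exchangeable.*

A detector is **$q$-valid** if its FDR is at most $q$ whenever Assumption 1 holds.

We also use a weaker requirement. Call a row *ideal* if it consists of the scores of a random state $X$ and of $m$ conditionally independent one-step moves from $X$, under a Markov kernel reversible for the law of $X$. This describes a perfect paraphraser called $m$ times. A detector is **weakly $q$-valid** if its FDR is at most $q$ whenever all rows are independent and the non-member rows are ideal. Every $q$-valid detector is weakly $q$-valid.

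#### 4.1.2 Knockoff Statistic Calculation

A *contrast* is a bounded Borel function with $a(z,z')=-a(z',z)$. Given a contrast with $B=\|a\|_\infty>0$, set

$$W_j=\frac1m\sum_{i=1}^m a(Z_j,\tilde Z_j^{(i)}).$$

CKD selects $\{j:W_j\ge\tau\}$, where $\tau$ is the smallest $t\in\{\frac12\}\cup\{W_j:W_j\ge\frac12\}$ such that

$$B+\sum_{j=1}^nW_j^-\le q\,t\,\#\{j:W_j\ge t\}.\tag{2}$$

It selects nothing if no such $t$ exists.

**Proposition 2.** *Rule (2) has $\mathrm{FDR}\le q$ whenever the non-member statistics are independent, have mean zero, and lie in $[-B,B]$. In particular, CKD is $q$-valid for all $n$ and $m$.*

To use a list of $J$ contrasts, we run each at level $q/J^2$ and output the union. The false discovery proportion of a union is at most the sum of the individual proportions, so the union has $\mathrm{FDR}\le q/J$.

### 4.2 The Optimality of CKD

An *instance* is specified by $(n,m,\pi,P_0,P_1)$. The texts are independent, and each is a member with probability $\pi\in(0,1)$. Member rows have law $P_1$, and non-member rows have a law $P_0$ satisfying Assumption 1. Both laws are invariant under permuting the $m$ draws. Put $k=n\pi$ and

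$$C(a)=\frac{\|a\|_\infty}{k}+\frac{1-\pi}{\pi}\,\mathbb E_0W^-+\mathbb E_1(1-W)^+,\qquad \Delta=\inf_aC(a)\in(0,1].$$

**Theorem 1.** *For every instance and every $q\in(0,1)$:*

*(a) CKD with contrast $a$ satisfies*
$$\max\{\mathrm{FDR},\,1-\mathrm{Power}\}\le12\,C(a)+2\exp\Big(-\frac{q}{48\,C(a)}\Big).$$

*(b) Every $q$-valid detector satisfies $\mathrm{FDR}+1-\mathrm{Power}\ge\Delta-e\,q$.*

*Hence the infimum $\mathcal R$ of $q+1-\mathrm{Power}$, over all $q$ and all $q$-valid detectors, satisfies*
$$\Delta/4\le\mathcal R\le121\,\Delta\log(e/\Delta).$$
*Along any sequence of instances, power can tend to 1 at a guaranteed FDR level tending to 0 if and only if $\Delta\to0$. In that case CKD achieves it.*

**Remark 1.** Suppose that score differences are bounded by $b$, that $W^{\rm KTD}$ has mean $\xi>0$ for members, and that its variance is at most $v$ in both groups. The contrast $(z-z')/\xi$, clipped at $\pm b/\xi$, has $C(a)\le b/(k\xi)+\sqrt v/(2\pi\xi)$. The proofs of Hu et al. treat $v$ as $O(1/m)$. Under that additional hypothesis, Theorem 1(a) gives their intended conclusion for CKD, with a rate, as $m,k\to\infty$ with $b,\xi,\pi$ fixed.

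We now turn to model (1) with i.i.d. memberships and

$$\pi=n^{-\beta},\qquad\mu=\sqrt{2rL},\qquad \frac{\log m}{\log n}\to\gamma,$$

where $\beta\in(0,1)$, $r>0$ and $\gamma\in[0,\infty]$. An oracle who knows the baselines has threshold $r=\beta$ (Arias-Castro & Chen, 2017).

Two curves describe the answer. The first is

$$r_1(\beta,\gamma)=\Big(\sqrt{2(\beta+\delta)}-\sqrt\delta\Big)^2,\qquad\delta=\min\{\gamma,\beta,1-\beta\}.$$

For the second, let $\omega_0=\log(1+\sqrt2)$, let $c=(\sqrt2\,\omega_0)^{-1/2}$, so that $c^2\approx0.802$, and define

$$U(u)=u^2-2\sqrt2\int_c^u\sqrt{t^2-c^2}\,dt\qquad(u\ge c).$$

Equivalently, $U(c\cosh\omega)=c^2[\cosh^2\omega-\sqrt2(\sinh\omega\cosh\omega-\omega)]$. On $[c,\sqrt2c]$ this function increases strictly from $c^2$ to 1. Using its inverse on that interval, set

$$r_\infty(\beta)=\begin{cases}\beta,&\beta\le c^2,\\ (U^{-1}(\beta))^2,&\beta>c^2.\end{cases}$$

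Note that $r_\infty(\beta)>\beta$ in the second case.

**Theorem 2.** *Fix $q\in(0,1)$.*

*(a) There is an explicit list of $O(L^4)$ contrasts, depending only on $n$, for which CKD is $q$-valid and has the following property. If $r>r_1(\beta,\gamma)$, or if $\gamma\ge2$ and $r>r_\infty(\beta)$, then $\mathrm{Power}\to1$ and $\mathrm{FDR}\to0$, uniformly in the baselines.*

*(b) Suppose that $r<r_\infty(\beta)$, or that $\gamma\le\frac12$ and $r<r_1(\beta,\gamma)$. Then every sequence of weakly $q$-valid detectors satisfies*
$$\liminf_{n\to\infty}\ \sup_{b\in\mathbb R^n}\,(\mathrm{FDR}+1-\mathrm{Power})\ge1-q.$$

*The sharp threshold is therefore $r_1(\beta,\gamma)$ if $\min(\beta,\gamma)\le\frac12$, and $r_\infty(\beta)$ if $\gamma\ge2$.*

**Remark 2.** Since $r_1(\beta,0)=2\beta$, any subpolynomial number of draws has the same threshold as one draw. For $\beta\le\frac12$, the oracle threshold is reached exactly when $\gamma\ge\beta$. For $\beta>c^2$ it is never reached. The contrasts that attain $r_\infty$ are Hermite functions of the score difference, so they oscillate in sign.

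For every $\gamma>0$ we have $r_1(\beta,\gamma)<2\beta$. The standard aggregation method does not obtain this gain.

**Proposition 3.** *Apply derandomized knockoffs (Ren & Barber, 2024) to the statistics $Z_j-\tilde Z_j^{(i)}$, using knockoff+ thresholds at a fixed inner level. If $r<2\beta$, then $\mathrm{FDR}+1-\mathrm{Power}\ge1-o(1)$, however large $m$ is.*

The barrier in Theorem 2 comes from generating every draw from the original text. Put $\ell=L^{1/4}$ and consider the following two-round design.

1. Draw one knockoff $\tilde X_j$ of each text $X_j$. If $|Z_j-\tilde Z_j|<\ell$, set $W_j=0$.
2. Otherwise draw $\lceil\ell\rceil$ paraphrases from each of $X_j$ and $\tilde X_j$, using fresh randomness. Let $\hat b_j$ be the mean of all their scores, and set $W_j=\mathbf 1\{Z_j-\hat b_j\ge y\}-\mathbf 1\{\tilde Z_j-\hat b_j\ge y\}$.
3. Apply (2) with $B=1$, taking the union over the list $y=1,\dots,\lceil L^2\rceil$.

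**Theorem 3.** *This procedure has $\mathrm{FDR}\le q$ whenever the non-member pairs $(X_j,\tilde X_j)$ are independent and each is exchangeable. Suppose that, in model (1), every further paraphrase also has score $b_j$ plus fresh standard normal noise. Then the expected total number of draws is $(1+o(1))n$, and $\mathrm{Power}\to1$ and $\mathrm{FDR}\to0$ for every $r>\beta$. For $r<\beta$, no design achieves these two limits.*

## 5 Numerical Comparison

Table 1 evaluates the formulas above. It reports no experiments.

**Table 1.** Sharp thresholds for $r$. Smaller is better.

| Draws per text | $\beta=0.2$ | $\beta=0.5$ | $\beta=0.8$ | $\beta\uparrow1$ |
|---|---|---|---|---|
| $1$, or $n^{o(1)}$ | 0.4 | 1 | 1.6 | 2 |
| $n^{0.1}$ | 0.210 | 0.607 | 1.051 | 2 |
| $n^{1/2}$ | 0.2 | 0.5 | 0.935 | 2 |
| $n^2$ or more | 0.2 | 0.5 | 0.8 | 1.605 |
| $1+o(1)$, two rounds | 0.2 | 0.5 | 0.8 | 1 |

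## 6 Conclusion

A positive mean and many draws do not ensure reliable detection. The exact condition is $\Delta\to0$, and CKD succeeds whenever it holds. In the Gaussian model, the choice of which text to paraphrase matters more than the number of paraphrases.

## 7 Limitations

Our guarantees assume exact pairwise exchangeability and independent non-members, which real paraphrasers and corpora can violate. The best contrast in Theorem 1 depends on the instance, and we prove adaptivity only in the Gaussian model. When $\beta>\frac12$ and $\frac12<\gamma<2$, we have no formula for the Gaussian threshold and prove only that it lies between $r_\infty$ and $r_1$. The Gaussian thresholds are first-order, so they do not exclude lower-order gains from a few extra draws.

## References

- Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.*
- Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
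- Barber, R. F., Candès, E. and Samworth, R. (2020). Robust inference with knockoffs. *Ann. Statist.*
- Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.
- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*.
- Besag, J. and Clifford, P. (1991). Sequential Monte Carlo p-values. *Biometrika*.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold. *JRSS B*.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Emery, K. and Keich, U. (2019). Controlling the FDR in variable selection via multiple knockoffs. arXiv:1911.09442.
- Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure. *AISTATS*.
- Hu, Z., Wang, Y., Zhang, Z., Chen, H. and Tao, D. (2025). A statistical approach for controlled training data detection. *ICLR*.
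- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. AMS*.
- Ke, Z. T., Liu, J. S. and Ma, Y. (2020). Power of knockoff. arXiv:2010.08132.
- Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*.
- Liu, Z., Zeng, H., Huang, W. and Wei, H. (2025). Provable training data identification for large language models. arXiv:2510.09717.
- Nguyen, T.-B., Chevalier, J.-A., Thirion, B. and Arlot, S. (2020). Aggregation of multiple knockoffs. *ICML*.
- Niu, S., Ge, Y. and Huang, J. (2026). A statistical framework for training data auditing of large language models. arXiv:2611.26264.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B*.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
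- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B*.

## A Appendix

Throughout, $K=|\mathcal D|$, $V=|\hat{\mathcal S}\setminus\mathcal D|$ and $M=|\mathcal D\setminus\hat{\mathcal S}|$. We use the minimax theorem of Sion (1958): infimum and supremum may be exchanged for a separately continuous convex–concave function on a product of convex sets, one of which is compact.

### A.1 The Proof of Proposition 1

(a) Let all scores be independent Bernoulli$(p)$ with $p=n^{-2/3}$, and let $S$ be the sum of the knockoff scores in a row. Markov's inequality gives $\mathbb P(W^{\rm KTD}\ge\frac34)\ge p(1-4p)$.

If $W^{\rm KTD}\le-\frac34$, then $S\ge3m/4$. Since $m\ge2$, this forces $S\ge2$ and $S(S-1)\ge9m^2/32$. As $\mathbb ES(S-1)\le m^2p^2$, the event has probability at most $4p^2$.

We have $np\to\infty$ and $np^2\to0$. With probability tending to 1, at least $1/q$ statistics are therefore at least $\frac34$ and none is at most $-\frac34$. KTD then selects a nonempty set of non-members.

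(b) KTD selects only positive statistics, and a member's statistic has law $N(\mu,1+1/m)$. ∎

### A.2 The Proof of Proposition 2

In this proof, sums run over non-members. By (2),

$$\frac{V}{|\hat{\mathcal S}|\vee1}\le q\sum_j\frac{W_j^+}{B+\sum_{l\ne j}W_l^-}.$$

The $j$th denominator is independent of $W_j$, and $\mathbb EW_j^+=\mathbb EW_j^-$. Replacing $W_j^+$ by $W_j^-$ thus preserves the expectation. After this replacement the sum is at most 1, because $B\ge W_j^-$ makes each denominator at least $\sum_lW_l^-$.

Under Assumption 1, antisymmetry gives $\mathbb E\,a(Z_j,\tilde Z_j^{(i)})=0$, so CKD meets the hypotheses. ∎

### A.3 The Proof of Theorem 1

**Part (a).** Write $C=C(a)$. We may assume $C\le q/16$, since otherwise the bound exceeds 1. Then $B\ge1-C\ge\frac12$ and $1/k\le2C$.

Let $S=\sum_{j\notin\mathcal D}W_j^-+\sum_{j\in\mathcal D}(1-W_j)^+$. Its $n$ terms are independent and lie in $[0,1+B]\subset[0,3Ck]$, and $\mathbb ES\le Ck$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ gives $\mathbb Ee^{S/(3Ck)}\le e^{(e-1)/3}<2$. Chebyshev's inequality gives $\mathbb P(K<k/2)\le4/k\le8C$. So the event

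$$\{S\le qk/16,\ K\ge k/2\}$$

fails with probability at most $8C+2e^{-q/(48C)}$.

On this event, at least $K-2S\ge3k/8$ statistics are at least $\frac12$, and $B+\sum_jW_j^-\le B+S\le qk/8$. Hence $\tau=\frac12$. Both $V/|\hat{\mathcal S}|$ and $M/K$ are then at most

$$\frac{V+M}{K}\le\frac4k\Big(\sum_{j\notin\mathcal D}W_j^++\sum_{j\in\mathcal D}(1-W_j)^+\Big).$$

The right side has mean at most $4C$, which proves (a). The argument used only independence, $|W_j|\le B$ and $\mathbb E_0W=0$.

**A relabeling lemma.** Suppose that $H\subset\mathcal D$ contains each member with conditional probability $h_0$ given $\mathcal D$. When $K\ge1$, we have $|H|\le|\hat{\mathcal S}\cap H|+M$ and $|\hat{\mathcal S}\cap H|/K\le(|\hat{\mathcal S}\cap H|+V)/(|\hat{\mathcal S}|\vee1)$. The event $K=0$ counts fully in $1-\mathrm{Power}$. Taking expectations gives

$$\mathrm{FDR}+1-\mathrm{Power}\ge h_0-\mathbb E\frac{|\hat{\mathcal S}\cap H|}{|\hat{\mathcal S}|\vee1}.\tag{3}$$

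**Lemma 1.** *Suppose that a detector has $\mathrm{FDR}\le q$ whenever rows are independent and the non-member laws belong to a class $\mathcal N$. Let $\nu_0\le(1-\pi)P_0$, $\nu_1\le P_1$ and $\eta$ be finite nonnegative measures such that $\nu=\nu_0+\pi\nu_1+\eta$ is a multiple of a law in $\mathcal N$. Then, in the given instance,*
$$\mathrm{FDR}+1-\mathrm{Power}\ge\|\nu_1\|-qe^{n\|\eta\|}.$$

*Proof.* Mark each non-member with probability $d\nu_0/d((1-\pi)P_0)$, and each member with probability $d\nu_1/dP_1$, evaluated at its row. Let $H$ be the set of marked members.

Form a second experiment by independently replacing each row, with probability $\|\eta\|/(1+\|\eta\|)$, by a marked row drawn from $\eta/\|\eta\|$. Declare the marked rows to be the non-members. Given the marks, the rows are independent and the marked ones have law $\nu/\|\nu\|$. So the FDR in the second experiment is at most $q$.

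The event that nothing is replaced is independent of the first experiment and has probability at least $e^{-n\|\eta\|}$. The expectation in (3) is therefore at most $qe^{n\|\eta\|}$. ∎

**Part (b).** For $[0,1]$-valued functions $f,g$ of a row, let $\nu_{f,g}=(1-\pi)fP_0+\pi gP_1$. Then

$$C(a)=\max_{f,g}\Big\{\mathbb E_1g+\frac1k\Big(\|a\|_\infty-n\int W\,d\nu_{f,g}\Big)\Big\}.$$

The pairs $(f,g)$ form a weak-\* compact convex subset of $L^\infty(P_0)\times L^\infty(P_1)$. By the minimax theorem, $\Delta=\max_{f,g}\inf_a\{\cdots\}$. By scaling $a$, the inner infimum equals $\mathbb E_1g$ if

$$n\int W\,d\nu_{f,g}\le\|a\|_\infty\quad\text{for every contrast }a,\tag{4}$$

and equals $-\infty$ otherwise. Thus some pair satisfies (4) with $\mathbb E_1g=\Delta$. By averaging, we may take $f$ and $g$ invariant under permutations of the draws.

Let $\sigma$ be the $(Z,\tilde Z^{(1)})$-marginal of $\nu_{f,g}$, and let $\sigma^\top$ be its transpose. Apply (4) to the sign of an antisymmetric density of $\sigma-\sigma^\top$ with respect to $\sigma+\sigma^\top$. This gives $\|(\sigma^\top-\sigma)^+\|\le1/n$.

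Let $\eta$ be the image of $(\sigma^\top-\sigma)^+$ under $(z,z')\mapsto(z,z',\dots,z')$. Each $(Z,\tilde Z^{(i)})$-marginal of $\nu_{f,g}+\eta$ equals $\sigma\vee\sigma^\top$, which is symmetric. Lemma 1 now gives (b).

**The bounds on $\mathcal R$.** The lower bound follows from (b) and $\mathrm{FDR}\le q$. For the upper bound, apply (a) with $C(a)\le2\Delta$ and $q=96\Delta\log(e/\Delta)$, which gives $1-\mathrm{Power}\le25\Delta$. If this $q$ is at least 1, use $\mathcal R\le1$. ∎

### A.4 The Proof of Theorem 2(a)

Drop the index $j$, and put $x=\mu\mathbf 1\{\text{member}\}+\varepsilon_0$. Given $x$, the differences $D_i=Z-\tilde Z^{(i)}$ are i.i.d. $N(x,1)$, whatever the baseline.

Let $\psi_N(y)=\mathrm{He}_N(y)e^{-y^2/4}/\sqrt{N!}$, where $\mathrm{He}_N$ is the probabilists' Hermite polynomial. The list consists of the following odd functions of $d=z-z'$:

$$A\,\mathrm{sign}(d)\mathbf 1\{|d|\ge y\}\qquad\text{and}\qquad A\,\psi_N(2^{1/4}d).$$

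Here $\log A$, $y$ and $N$ are integers in $[1,\lceil L^2\rceil]$, and $N$ is odd. The FDR is at most $q/J\to0$. By Theorem 1(a), it suffices to find one contrast in the list for which $C(a)$ is polynomially small.

**Case $r>r_1$.** Take $\delta'=0$ if $\delta=0$. Otherwise take $\delta'\in(0,\delta)$ close to $\delta$. We can then choose $w$ and $\xi>0$ with

$$\sqrt{2(\beta+\delta')}<w<\sqrt r+\sqrt{\delta'}-\xi.$$

Use the first type of contrast, with $y=\lceil w\sqrt{2L}\rceil$ and $\log A=\lceil\delta'L\rceil+2$. The term $A/k$ is polynomially small because $\delta'<1-\beta$. So is $\pi^{-1}\mathbb E_0W^-\le n^\beta An^{-w^2/2}$.

For a member, let $\hat p_\pm$ be the fraction of draws with $\pm D_i\ge y$. Then

$$(1-W)^+\le\mathbf 1\{A\hat p_+<1\}+A\hat p_-,\qquad \mathbb E_1A\hat p_-\le An^{-w^2/2}.$$

Except with probability $n^{-\xi^2}$, we have $\varepsilon_0\ge-\xi\sqrt{2L}$. On that event consider $p=\mathbb P(D_1\ge y\mid x)$. If $\delta'>0$, then $p\ge n^{-\delta'}$ for large $n$, and $\delta'<\gamma$. If $\delta'=0$, then $1-p$ is polynomially small. In both cases $Ap\ge2$, and Chebyshev's bound

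$$\mathbb P(\hat p_+<p/2\mid x)\le\frac{4(1-p)}{mp}$$

is polynomially small.

**Case $\gamma\ge2$ and $r>r_\infty$.** We use four classical facts.

- $|\psi_N|\le1$ (Indritz, 1961).
- $\int(1+y^2)\psi_N^2\,dy=O(N)$, by orthogonality and the three-term recurrence. Hence $\int|\psi_N|=O(\sqrt N)$.
- $\psi_N(y)>0$ for $y\ge\sqrt{4N+2}$ (Szegő, 1975, Chapter VI).
- Locally uniformly in $\omega>0$, we have $\log\psi_N(\sqrt{4N+2}\cosh\omega)=-N(\sinh\omega\cosh\omega-\omega)+O(\log N)$ (Szegő, 1975, Theorem 8.22.9).

For $a(d)=A\psi_N(2^{1/4}d)$, we claim that

$$g(x):=\mathbb E[W\mid x]=A\sqrt{2-\sqrt2}\;e^{-N\omega_0}e^{x^2/2}\,\psi_N(2^{3/4}x).\tag{5}$$

Indeed, with $\varrho=\sqrt2-1=e^{-\omega_0}$ and $D\sim N(x,1)$, completing the square gives

$$\mathbb E\,e^{2^{1/4}Dt-t^2/2-\sqrt2D^2/4}=\sqrt{2-\sqrt2}\;e^{-\varrho x^2/2}\,e^{2^{3/4}x\varrho t-(\varrho t)^2/2}.$$

Comparing coefficients of $t^N$, using $e^{yt-t^2/2}=\sum_N\mathrm{He}_N(y)t^N/N!$, yields (5).

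Choose $\lambda>0$ so that $v=\sqrt{r/\lambda}$ satisfies

$$c<v\le\sqrt2c,\qquad\lambda U(v)>\beta,\qquad\lambda(1-U(v))<1-\beta.\tag{6}$$

For $r\ge2c^2$, take $\lambda=r/(2c^2)$. For $c^2<r<2c^2$, take $\lambda=1$. For $r\le c^2$, take $\lambda$ slightly below $r/c^2$. In each case (6) follows from $r>r_\infty(\beta)$ and $\beta<1$.

Take $N=\lambda L/\omega_0+O(1)$ and $\log A=(\lambda(1-U(v))+\xi)L+O(1)$, with $\xi>0$ sufficiently small. By (6), $A/k$ is polynomially small. By (5) and the second fact, so is

$$\pi^{-1}\mathbb E_0|g(x)|\le n^{\beta+\xi-\lambda U(v)+o(1)}.$$

By (5) and the fourth fact, locally uniformly in $u>c\sqrt\lambda$,

$$g(u\sqrt{2L})=n^{\xi+\lambda U(u/\sqrt\lambda)-\lambda U(v)+o(1)}.$$

This is at least 1 for $u$ in a fixed neighbourhood of $\sqrt r$. Hence $\mathbb P_1(g(x)<1)$ is polynomially small.

Next we bound $\mathbb E_1g(x)^-$. If $x\ge0$ and $g(x)<0$, the third fact gives $x\le(c\sqrt\lambda+o(1))\sqrt{2L}$. The first fact and (5) then give $|g(x)|\le n^{\xi-\lambda(U(v)-c^2)+o(1)}$. The event $x<0$ contributes at most $An^{-r}$, and

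$$\lambda(1-U(v))<\lambda(1-c^2)<\lambda c^2<r.$$

Both contributions are polynomially small, and therefore so is $\mathbb E_1(1-g(x))^+$.

Finally, $\mathbb E|W-g(x)|\le A/\sqrt m$ in both groups. Replacing $g(x)$ by $W$ costs at most $A/(\pi\sqrt m)=(A/k)\,n/\sqrt m$ in $C(a)$. This is polynomially small because $\gamma\ge2$. ∎

### A.5 The Proof of Theorem 2(b)

Recall that $\ell=L^{1/4}$.

**Step 1: the case $r<\beta$.** Reveal the baselines, and let $H$ be the set of members with $\varepsilon_{j0}\le\ell$. Given all data, the probability that $j\in H$ is at most

$$\frac{\pi}{1-\pi}e^{\mu^2/2+\mu\ell}=n^{r-\beta+o(1)}.$$

By (3), every detector has $\mathrm{FDR}+1-\mathrm{Power}\ge1-o(1)$. From now on, assume $r\ge\beta$.

**Step 2: reduction to differences.** We first give a criterion for a row to be ideal. Suppose that $Z$ is a function of a latent variable $X$, that the draws are i.i.d. given $X$, and that $(Z,\tilde Z^{(1)})$ is exchangeable. Let $\Gamma(\cdot\mid z,z')$ be the conditional law of $X$ given this pair. Draw $(z,z')$ from the law of the pair, and then independently draw $X\sim\Gamma(\cdot\mid z,z')$ and $X'\sim\Gamma(\cdot\mid z',z)$.

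The pair $(X,X')$ is exchangeable, so the kernel from $X$ to $X'$ is reversible. The score of $X'$ is $z'$, which has the law of $\tilde Z^{(1)}$ given $X$. Hence the row is ideal.

Let $\mathcal N$ consist of the mixtures of i.i.d. laws on $\mathbb R^m$ whose one-dimensional marginal is symmetric about 0. From a vector $(D_1,\dots,D_m)$, build a row as follows. Draw $Z$ uniformly on $[-\Lambda,\Lambda]$. Set $\tilde Z^{(i)}=Z-D_i$ if this lies in $[-\Lambda,\Lambda]$, and $\tilde Z^{(i)}=Z$ otherwise. If the vector has a law in $\mathcal N$, each pair is a Metropolis step for the uniform law, so the row is ideal by the criterion.

A weakly $q$-valid detector thus yields a detector on difference vectors that satisfies the hypothesis of Lemma 1 for $\mathcal N$. Apply the construction to the differences in model (1). For fixed $n,m$ and $\Lambda\to\infty$, the resulting joint law of rows and memberships is within $o(1)$, in total variation, of model (1) with baselines i.i.d. uniform on $[-\Lambda,\Lambda]$. So it suffices to prove the bound for difference vectors.

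Let $P_0,P_1$ now denote the laws of these vectors. We will apply Lemma 1 with $\|\nu_1\|\to1$ and $n\|\eta\|\to0$, using the following repair. Suppose that a finite mixture of i.i.d. laws has marginal density equal to an even function plus $E$. Add constant vectors $(d,\dots,d)$, with density $E^-(d)+E^+(-d)$ in $d$. The result is a multiple of a law in $\mathcal N$, and the added mass is $\|E\|_1$.

**Step 3: the case $\beta\le r<r_\infty(\beta)$, for any $m$.** Here $c<\sqrt r<\sqrt2c$ and $U(\sqrt r)<\beta$. Let $\nu_1$ be the part of $P_1$ on which $|\varepsilon_0|\le\ell$, and let $s$ be its marginal density.

For any Borel $a:\mathbb R\to[-1,1]$, put $g=a*\varphi$ and

$$G(z)=\int_{-\ell}^{\ell}\varphi(t)g(z+t)\,dt,\qquad\alpha=\frac1n+\int|g|\varphi.$$

The function $G$ is entire, and $G(\mu)=\int as$. For real $x,y$,

$$|G(x+iy)|\le e^{y^2/2},\qquad|G(x)|\le e^{(|x|+\ell)^2/2}\int|g|\varphi.$$

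So the subharmonic function $L^{-1}\log|G(\sqrt{2L}\,z)/\alpha|$ is at most $1+(\operatorname{Im}z)^2$ everywhere, and at most $z^2+o(1)$ on $[-c,c]$, uniformly in $a$.

Consider the region $\{z=c\cosh\zeta:0<\operatorname{Re}\zeta<\omega_0\}$. It is the interior of an ellipse with the segment $[-c,c]$ removed. The function

$$\Psi(z)=\operatorname{Re}\{z^2-\sqrt2c^2(\sinh\zeta\cosh\zeta-\zeta)\}$$

is single-valued and harmonic there, and continuous up to the boundary. On the segment, $\zeta$ is imaginary and $\Psi=z^2$. On the ellipse, $\zeta=\omega_0+it$ and $z=c(\sqrt2\cos t+i\sin t)$, so

$$\Psi=c^2(2\cos^2t-\sin^2t-2\cos2t)+\sqrt2c^2\omega_0=(\operatorname{Im}z)^2+1.$$

Since $\Psi(\sqrt r)=U(\sqrt r)$, the maximum principle gives

$$\pi\int as\le\kappa\Big(\frac1n+\int|a*\varphi|\,\varphi\Big),\qquad\kappa=n^{U(\sqrt r)-\beta+o(1)}\to0,$$

where $\kappa$ does not depend on $a$. Applying the minimax theorem on the weak-\* compact ball $\{\|h\|_\infty\le\kappa\}$,

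$$\min_{\|h\|_\infty\le\kappa}\|\pi s-(h\varphi)*\varphi\|_1=\sup_{|a|\le1}\Big\{\pi\int as-\kappa\int|a*\varphi|\,\varphi\Big\}\le\frac\kappa n.$$

For a minimizer $h$, set

$$\nu_0=\int\big(\tfrac12-h(x)\big)\varphi(x)\,N(x,1)^{\otimes m}\,dx.$$

For large $n$ we have $0\le\nu_0\le(1-\pi)P_0$. The marginal of $\nu_0+\pi\nu_1$ differs from the even function $\frac12\varphi*\varphi$ by at most $\kappa/n$ in $L^1$. The repair and Lemma 1 finish this case.

**Step 4: the case $\gamma\le\frac12$ and $\beta\le r<r_1(\beta,\gamma)$.** Here $\gamma\le\beta$, since otherwise $r_1=\beta$. Put $u=\sqrt r$, so that $u\ge\sqrt\gamma$. Let $T=\sqrt{2\log m}+\ell$ and $p=\mathbb P(|\varepsilon_1|>T)$. Then $mp\to0$.

Let $\nu_1$ be the part of $P_1$ on which $|\varepsilon_0|\le\ell$ and $\max_{i\ge1}|\varepsilon_i|\le T$. It is a mixture of i.i.d. laws, and its mass tends to 1. Write $d=w\sqrt{2L}$. The marginal density $s(d)$ of $\nu_1$ vanishes unless $|w-u|\le\sqrt\gamma+o(1)$, and is at most $n^{-(w-u)^2+o(1)}$.

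Define the even function $\rho(d)=\int_{|t|>T}\varphi(t)\varphi(d-t)\,dt$. Integrating over the unit interval starting at $\max(d/2,T)$ gives $\rho(d)\ge n^{-I(w)-o(1)}$, locally uniformly in $w$, where

$$I(w)=\begin{cases}w^2/2,&w\ge2\sqrt\gamma,\\ \gamma+(w-\sqrt\gamma)^2,&w\le2\sqrt\gamma.\end{cases}$$

We claim that

$$\beta+(w-u)^2>\min\{I(w),1\}\qquad\text{whenever }|w-u|\le\sqrt\gamma.\tag{7}$$

The function $t\mapsto\sqrt{2(\beta+t^2)}-t$ decreases for $t\le\sqrt\beta$, and it exceeds $u$ at $t=\sqrt\delta$. Hence

$$\beta+t^2>(u+t)^2/2\quad(-\sqrt\gamma\le t\le\sqrt\delta),\qquad \beta+t^2>1\quad(\sqrt\delta<t\le\sqrt\gamma).\tag{8}$$

The second inequality holds because its range is empty unless $\delta=1-\beta$. Taking $t=w-u$ proves (7) for $w\ge2\sqrt\gamma$.

For $w\le2\sqrt\gamma$, the function $\beta+(w-u)^2-I(w)$ is affine and nonincreasing in $w$. It is thus enough to show $\beta+t_0^2>2\gamma$, where $t_0=2\sqrt\gamma-u\le\sqrt\gamma$. If $t_0<-\sqrt\gamma$, this follows from $\beta\ge\gamma$. Otherwise it follows from (8) and $\gamma\le\frac12$. This proves (7).

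By compactness and continuity, there is $\xi>0$ such that, for large $n$ and all $d$,

$$4\pi s(d)\le n^{-\xi}\max\{\rho(d),1/n\}.$$

Set $h(d)=\min\{4\pi s(-d)/\rho(d),\,n^{-\xi}\}$. Then $4\pi s(-d)-h(d)\rho(d)$ lies in $[0,n^{-1-\xi}]$ and is supported on an interval of length $O(\sqrt L)$. Its integral is $o(1/n)$.

Let $F_x$ be the probability law with density

$$\varphi(d-x)\big(1+h(d)\mathbf 1\{|d-x|>T\}\big)/\chi(x),$$

where $\chi(x)\in[1,2]$ is the normalizing constant. The measure $Q=\int\varphi(x)\chi(x)F_x^{\otimes m}\,dx$ has marginal $\varphi*\varphi+h\rho$. So the marginal of $Q/4+\pi\nu_1$ is within $o(1/n)$, in $L^1$, of the even function

$$\tfrac14\varphi*\varphi(d)+\pi s(d)+\pi s(-d).$$

It remains to compare $Q$ with $P_0$. View both as measures on $(x,d_1,\dots,d_m)$, and let $N_T=\#\{i:|d_i-x|>T\}$. On $\{N_T\le L\}$ we have $dQ/dP_0\le(1+n^{-\xi})^L\le2$ for large $n$. A union bound gives $Q(N_T>L)\le2(2mp)^L=o(1/n)$.

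Therefore $Q/4=\nu_0+\eta_1$, with $\nu_0\le P_0/2\le(1-\pi)P_0$ and $\|\eta_1\|=o(1/n)$. Let $\eta$ be the sum of $\eta_1$ and the repair for $Q/4+\pi\nu_1$. Lemma 1 completes the proof. ∎

### A.6 The Proof of Proposition 3

Let $D_{ji}=Z_j-\tilde Z_j^{(i)}$, and let $T_i$ be the knockoff+ threshold for draw $i$ at inner level $q'\in(0,1)$. The method forms

$$e_{ji}=\frac{n\mathbf 1\{D_{ji}\ge T_i\}}{1+\#\{l:D_{li}\le-T_i\}},\qquad\bar e_j=\frac1m\sum_ie_{ji},$$

and every selected $j$ satisfies $\bar e_j\ge n/(q|\hat{\mathcal S}|)$.

If $T_i$ is finite and is not the smallest $|D_{li}|$, the next smaller threshold is infeasible, which gives $\sum_je_{ji}\le2n/q'$. If $T_i$ is the smallest, then $\sum_je_{ji}\le3n$ unless fewer than $n/3$ differences are negative. That exception has exponentially small probability, and the sum is always at most $n^2$. Hence $\mathbb E\sum_je_{ji}=O(n)$.

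Let $H$ be the set of members with $|\varepsilon_{j0}|\le\ell$, and condition on $D_{ji}=d$. If $|d-\mu|\le4\ell$, the probability of membership is at most $n^{r/2-\beta+o(1)}$. Otherwise, a member has $\varepsilon_{j0}\sim N(\frac{d-\mu}2,\frac12)$, and so belongs to $H$ with probability at most $e^{-\ell^2}$. Thus $\sup_d\mathbb P(j\in H\mid D_{ji}=d)\to0$.

Since texts are independent, $\mathbb E\sum_{j\in H}\bar e_j=o(n)$. Finally,

$$\frac{|\hat{\mathcal S}\cap H|}{|\hat{\mathcal S}|\vee1}\le\frac qn\sum_{j\in H}\bar e_j,$$

and (3) gives the result. ∎

### A.7 The Proof of Theorem 3

For a non-member, swap $X_j$ and $\tilde X_j$ together with their batches of paraphrases. This preserves the joint law, the screening event and $\hat b_j$, and it negates $W_j$. Hence $\mathbb EW_j=0$. Proposition 2 and the union rule give $\mathrm{FDR}\le q/J$ with $J=\lceil L^2\rceil$.

In the Gaussian model, the expected number of draws is at most

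$$n\big(1+2\lceil\ell\rceil(\pi+2e^{-\ell^2/4})\big)=(1+o(1))n.$$

For the power analysis, imagine that second-round draws are generated for every text. Then $\hat b_j-b_j\sim N(0,1/(2\lceil\ell\rceil))$, independently of $Z_j$ and $\tilde Z_j$.

Suppose $r>\beta$. Choose $w>0$ with $\beta<w^2<r$, and let $y=\lceil w\sqrt{2L}\rceil$. Gaussian tail bounds give $\pi^{-1}\mathbb E_0W^-\le n^{\beta-w^2+o(1)}$. For a member, each of the events

$$|Z-\tilde Z|<\ell,\qquad Z-\hat b<y,\qquad\tilde Z-\hat b\ge y$$

has polynomially small probability, and $W=1$ outside them. Also $B/k=n^{\beta-1}$. All three terms of $C$ are therefore polynomially small, and the proof of Theorem 1(a) gives $\mathrm{Power}\to1$.

For $r<\beta$, Step 1 of Appendix A.5 applies to every design, because paraphrase scores carry no further information once the baselines are revealed. ∎
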